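\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\gdiam}{gdiam}

\title{Counting the Vertices of a Random Shadow by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Black and Criado bounded the expected number of vertices of a random planar projection of a polytope from above and below, using its geometric diameter and its edge lengths. We give a short, self-contained proof of both bounds, with the best constants in every dimension. It consists of one telescoping sum along the upper boundary of a Gaussian projection and uses no integral geometry. A variant of the same sum improves their bound in terms of normal cones from $O(n^{2}/\delta)$ to $O(n^{3/2}/\delta)$, which matches their lower bound.
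\end{abstract}

\maketitle

\section{Introduction}

Mapping a polytope linearly to the plane produces a polygon known as a shadow. The size of this polygon matters in linear programming, because the pivot rule of Gass and Saaty \cite{GS} walks along its boundary. Borgwardt \cite{Borgwardt} estimated that size for random polytopes, and Spielman and Teng \cite{ST} did so for randomly perturbed ones. Kelner and Spielman \cite{KS} perturbed only the right hand side of the constraints. More recently, Bach, Black, Huiberts, and Kafer \cite{BBHK} obtained bounds for such perturbations in terms of mean width.

Black and Criado \cite{BC} considered the setting in which only the projection is random. A \textbf{uniformly random shadow} of $P \subseteq \R^n$ is its image under $x \mapsto (U\T x, V\T x)$, where $(U,V)$ is a uniformly distributed orthonormal pair. Throughout, $n \geq 2$, the polytope $P$ is not a point, and $s$ is the expected number of vertices of such a shadow. We state their main theorem with an explicit constant in place of their factor $O(\sqrt n)$. For a standard Gaussian vector $G$ in $\R^n$, put
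\[ c_n = \sqrt{2\pi}\, \E\|G\| \leq \sqrt{2\pi\, \E\|G\|^2} = \sqrt{2\pi n}. \]

\begin{theorem}[Black and Criado]
\label{thm:main}
Let $P \subseteq \R^n$ be a polytope with Euclidean diameter $\gdiam(P)$, shortest edge length $m$, and longest edge length $M$. Then
\[ \frac{2}{M}\gdiam(P) \leq s \leq \frac{c_n}{m}\gdiam(P). \]
\end{theorem}

We know of two earlier routes to this theorem. The proof in \cite{BC} follows \cite{KS} in dividing the perimeter of the shadow by the length of a typical side. It needs an independence lemma proved with joint densities on projective space, an integral over the sphere, an inequality for Gamma functions, and Barbier's theorem.

The second route combines three theorems of integral geometry. If $\gamma_e$ is the external angle at an edge $e$ and $V_1$ is the first intrinsic volume, they say that
\[ s = 2\sum_e \gamma_e, \qquad \sum_e \gamma_e \operatorname{length}(e) = V_1(P), \qquad V_1(P) = \sqrt{2\pi}\, \E \max_{x \in P} G\T x. \]
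The first is a case of the projection formula of Affentranger and Schneider \cite{AS}, the second comes from Steiner's formula, and the third is Sudakov's formula (see \cite{KZ}). Chen, Li, Liu, and Wei \cite[Lemma 2.2]{CLLW} use external angles in this way to bound the shadows of symmetric polytopes inscribed in a sphere. Closely related is the connection between mean width and the mean length of a shadow boundary, studied by Steenaerts \cite{Steenaerts} and derived in $\R^3$ from Cauchy's perimeter formula in \cite[Lemma 3.10]{AHZ}.

Our proof invokes none of these results. It measures the horizontal width of the shadow instead of its perimeter. The horizontal steps along the upper boundary telescope to this width, the width is directly comparable with $\gdiam(P)$, and for a Gaussian projection the step across a fixed edge is a single normal variable. The one lemma that remains reduces to the fact that a sum of independent normal variables is normal.

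The plan of summing over edges is taken from \cite{KS,BC}, and our lemma is a Gaussian counterpart of \cite[Lemma 2.1]{BC}. The passage to Gaussian projections is due to Baryshnikov and Vitale \cite{BV}. Bounding a monotone path by the progress of its objective is also standard, as in \cite{Black}. The identity \eqref{eq:width} that we reach is equivalent to the classical relation between external angles and mean width, so the contribution here is the short derivation.

Black and Criado showed with zonotopes that both bounds have the right order. In fact neither constant can be improved, so the shorter proof loses nothing.

\begin{theorem}
\label{thm:tight}
For each $n \geq 2$, as $P$ ranges over the zonotopes in $\R^n$,
\[ \inf_P \frac{sM}{\gdiam(P)} = 2 \qquad \text{and} \qquad \sup_P \frac{sm}{\gdiam(P)} = c_n. \]
\end{theorem}

The argument also gives an explicit form of their $O(nk)$ bound for lattice polytopes.

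\begin{cor}
\label{cor:box}
If $P \subseteq [0,k]^n$, then $s \leq 2nk/m$. In particular, $s \leq 2nk$ when the vertices of $P$ are integral.
\end{cor}

Finally, suppose that $P$ is simple and full dimensional, so that the normal cone at each vertex has $n$ unit generators. Let $\delta$ be the largest number such that, in every one of these cones, each generator has distance at least $\delta$ from the span of the others. This parameter governs the bounds on combinatorial diameters in \cite{BDEHN,BR,DH}. Black and Criado proved that $s = O(n^2/\delta)$, gave an example with $s = \Omega(n^{3/2}/\delta)$, and asked for a tight bound. Changing the quantity that telescopes closes this gap.

\begin{theorem}
\label{thm:cones}
Every simple, full dimensional polytope $P \subseteq \R^n$ satisfies
\[ s \leq \frac{n c_n}{\delta} \leq \frac{\sqrt{2\pi}\, n^{3/2}}{\delta}. \]
\end{theorem}

We have not seen this bound stated before, although it can also be approached by combining \cite{AS} with the surface-to-volume argument for spherical cones in \cite{BDEHN}.

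Section \ref{sec:primal} contains the whole proof of Theorem \ref{thm:main}, followed by those of Corollary \ref{cor:box} and Theorem \ref{thm:tight}. Section \ref{sec:dual} treats Theorem \ref{thm:cones}.

\section{Average Shadows from Diameter and Edge Lengths}
\label{sec:primal}

Let $G$ and $H$ be independent standard Gaussian vectors in $\R^n$. Put $\mu = \sqrt{2/\pi}$, so that $\E|G\T z| = \mu\|z\|$ for every $z \in \R^n$ and $c_n = 2\,\E\|G\|/\mu$. For each edge $e$ of $P$, fix an order $a,b$ of its endpoints and write $\vec e = b-a$.

We work with the projection $\varphi(x) = (G\T x, H\T x)$. The Gram--Schmidt process turns $(G,H)$ into a uniformly distributed orthonormal pair, and it changes the shadow only by an invertible linear map of the plane. Thus $s$ is the expected number of vertices of $\varphi(P)$.

No three vertices of $P$ are collinear. Almost surely the same holds for their images, and these images have distinct first coordinates, since each failure is the vanishing of a nonzero polynomial in $(G,H)$. So the face of $P$ lying over any side of $\varphi(P)$ has only two vertices and is an edge.

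Call an edge $e$ \textbf{upper} if $\varphi(P)$ lies on or below the line through $\varphi(e)$. Let $X_e$ be the indicator of this event and $p_e$ its probability. The upper edges form a path $v_0, \dots, v_\ell$, whose image traces the upper boundary of $\varphi(P)$ from left to right, one side per edge. Replacing $H$ by $-H$ exchanges the upper and lower boundaries, so
\begin{equation}
\label{eq:count}
s = 2\sum_e p_e .
\end{equation}

We will add up the horizontal steps of this path. To take expectations, we need to know that being upper does not bias the step across an edge.

\begin{lem}
\label{lem:step}
For every edge $e$, the random variables $X_e$ and $G\T \vec e$ are independent.
\end{lem}

\begin{proof}
Translating $P$ only translates its shadow, and the law of $(G,H)$ is invariant under rotations of $\R^n$. We may therefore assume that $e$ starts at the origin and runs along the positive first axis, so that $G\T \vec e = \|\vec e\|\, G_1$. The line through $\varphi(e)$ passes through the origin with slope $T = H_1/G_1$. Hence $e$ is upper exactly when
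\[ Z\T x \leq 0 \text{ for all } x \in P, \qquad \text{where } Z = \frac{H - TG}{\sqrt{1+T^2}}. \]
Condition on $G_1$ and $H_1$. Whatever their values, $Z_1 = 0$ and $Z_2, \dots, Z_n$ are independent standard normal variables. So $Z$ is independent of $G_1$, and $X_e$ is a function of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $W = \max_{x,y \in P} G\T(x-y)$ be the horizontal width of the shadow. The upper path runs from the leftmost point to the rightmost point, so
\[ W = \sum_{i=1}^{\ell} G\T (v_i - v_{i-1}) = \sum_e X_e\, |G\T \vec e\,|. \]
Taking expectations with Lemma \ref{lem:step} gives
\begin{equation}
\label{eq:width}
\E W = \mu \sum_e p_e \|\vec e\|.
\end{equation}
Since $m \leq \|\vec e\| \leq M$, comparison with \eqref{eq:count} yields
\begin{equation}
\label{eq:sandwich}
\frac{2\,\E W}{\mu M} \leq s \leq \frac{2\,\E W}{\mu m}.
\end{equation}
If $x,y \in P$ are at distance $\gdiam(P)$, then $|G\T(x-y)| \leq W \leq \|G\|\gdiam(P)$. Therefore
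\[ \mu \gdiam(P) \leq \E W \leq \E\|G\| \gdiam(P), \]
and substituting into \eqref{eq:sandwich} proves both bounds.
\end{proof}

Any other estimate of the width can be used in the last step.

\begin{proof}[Proof of Corollary \ref{cor:box}]
Here $W \leq k\sum_i |G_i|$, so $\E W \leq \mu nk$ and \eqref{eq:sandwich} gives $s \leq 2nk/m$. If the vertices are integral, then $m \geq 1$.
\end{proof}

\subsection{Optimal Constants for Zonotopes}

For the lower bound we use the nearly parallel segments of \cite[Section 2.1]{BC}. For the upper bound we replace the cube used there by the familiar approximation of a ball by random zonotopes.

\begin{proof}[Proof of Theorem \ref{thm:tight}]
By Theorem \ref{thm:main}, it suffices to approach each value. Let $P = \sum_{i=1}^N [0,u_i]$, where $N \geq 2$ and the $u_i$ are pairwise nonparallel unit vectors. Every edge is a translate of a generator, so $m = M = 1$. The vectors $\varphi(u_i)$ are almost surely pairwise linearly independent, so the shadow is a $2N$-gon and $s = 2N$. The diameter is the largest width, which means that
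\[ \gdiam(P) = N \max_{\|x\|=1} f_N(x), \qquad \text{where } f_N(x) = \frac1N \sum_{i=1}^N |u_i\T x|. \]
Both ratios in the theorem thus equal $2/\max f_N$. If all the $u_i$ tend to one unit vector, then $\max f_N \to 1$, which gives the infimum.

For the supremum, draw the $u_i$ independently and uniformly from the sphere. The length and direction of $G$ are independent, so $\E|u_i\T x| = \mu/\E\|G\| = 2/c_n$ for every unit vector $x$. By the strong law of large numbers, almost surely $f_N \to 2/c_n$ on a countable dense subset of the sphere. Each $f_N$ is $1$-Lipschitz, so the convergence is uniform and $2/\max f_N \to c_n$.
\end{proof}

\section{Average Shadows from Normal Cones}
\label{sec:dual}

We keep the notation of Section \ref{sec:primal} and telescope along the same path, now replacing each vertex by a point well inside its normal cone. That such points exist is the observation of Dadush and H\"ahnle \cite[Lemma 5]{DH} that these cones are $(\delta/n)$-wide, and we verify what we need directly. The proof uses a vector form of Lemma \ref{lem:step}, which is established afterwards as Lemma \ref{lem:vector}.

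\begin{proof}[Proof of Theorem \ref{thm:cones}]
For each vertex $v$, let $y_v$ be the average of the $n$ unit generators of its normal cone, so that $\|y_v\| \leq 1$. Consider an edge $e$ with $\vec e = b-a$, and put $u_e = \vec e/\|\vec e\|$. Of the generators at $b$, exactly $n-1$ are normals of facets containing $e$, and they span $u_e^\perp$. The remaining generator $r$ is maximized over $P$ at $b$. So $r\T u_e$ is nonnegative and equals the distance from $r$ to $u_e^\perp$. It follows that $y_b\T u_e \geq \delta/n$, and in the same way $y_a\T u_e \leq -\delta/n$. Writing $d_e = y_b - y_a$, we have $d_e\T u_e \geq 2\delta/n$.

Let $S_e$ be the sign of $G\T \vec e$. The upper path crosses an upper edge from $a$ to $b$ if $S_e = 1$, and from $b$ to $a$ otherwise. Therefore
\[ \sum_e X_e S_e\, G\T d_e = G\T (y_{v_\ell} - y_{v_0}) \leq 2\|G\|. \]
Taking expectations with Lemma \ref{lem:vector} and then using \eqref{eq:count}, we find
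\[ 2\,\E\|G\| \geq \mu \sum_e p_e\, d_e\T u_e \geq \frac{\mu\delta}{n}\, s, \]
which says that $s \leq nc_n/\delta$.
\end{proof}

\begin{lem}
\label{lem:vector}
For every edge $e$, we have $\E[X_e S_e G] = \mu p_e u_e$.
\end{lem}

\begin{proof}
Use the coordinates from the proof of Lemma \ref{lem:step}, in which $u_e$ is the first basis vector and $S_e$ is the sign of $G_1$. By that lemma, the first coordinate of the expectation is $\E[X_e|G_1|] = \mu p_e$. Now negate both $G_1$ and $H_1$. This preserves the law of $(G,H)$ and leaves $T$, $Z$, and $X_e$ unchanged, but it negates $S_eG_i$ for each $i \geq 2$. So the other coordinates of the expectation vanish.
\end{proof}

\subsection{A Matching Zonotope}

For completeness, we check the example of \cite[Section 3.1]{BC}. Let $\mathbf e_1, \dots, \mathbf e_n$ be the standard basis and $\mathbf 1$ their sum. Let $P$ be the zonotope generated by $\mathbf 1$ and the vectors $\mathbf e_i - \mathbf e_j$ with $i<j$, which is a prism over the permutahedron. It has $\binom n2 + 1$ pairwise nonparallel generators, so $s = n(n-1)+2 \geq n^2/2$.

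Up to permuting coordinates and reflecting in $\mathbf 1^\perp$, the normal cone at each vertex is
\[ \{x : x_1 \geq \dots \geq x_n,\ \mathbf 1\T x \geq 0\}. \]
This cone is simplicial, with generators $\mathbf 1$ and $r_k = \mathbf e_1 + \dots + \mathbf e_k - \frac kn \mathbf 1$ for $1 \leq k < n$. The vector $\mathbf 1$ is orthogonal to the others. The vector $r_k$ has squared length $k(n-k)/n \leq n/4$, and it lies at distance $1/\sqrt2$ from the hyperplane $x_k = x_{k+1}$ spanned by the others. Hence $\delta \geq \sqrt{2/n}$ and
\[ s \geq \frac{n^{3/2}}{\sqrt2\,\delta}. \]
In every dimension, then, the bound of Theorem \ref{thm:cones} is attained up to an absolute constant.

\end{document}
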